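\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\bO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\title{How Many Spurious Local Minima Can\\ Non-Orthogonal Tensor Decomposition Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-one objective for decomposing a fourth-order tensor with $k$ components of incoherence $\tau$ is known to have no spurious local minima when $k\tau$ is a small constant and the weights are nearly equal. We determine what happens when $k\tau$ is large. Counted at a small fixed resolution, the worst-case number of spurious local minima is $\exp(\Theta(\min\{k^2\tau^2,k\}))$. In dimension $d\ge k$ with $\tau=1/\sqrt d$, this is $\exp(\Theta(k^2/d))$. The upper bound is \textit{deterministic} and allows arbitrary positive weights. The lower bound holds with equal weights and linearly independent components, under any bound larger than $9$ on the condition number of their Gram matrix. All the minima it produces attract the tensor power method at a uniform rate. Finally, under any bound larger than $3$, we give explicit tensors with $k^{\Omega(\log k)}$ nearly orthogonal spurious local minima.
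\end{abstract}

\section{Introduction}

Moment methods for mixture models, topic models and independent component analysis all need to split a symmetric tensor into rank-one terms \citep{AGHKT}. For a tensor $T=\sum_{i=1}^k\lambda_iu_i^{\otimes4}$ with unit components $u_i\in\R^d$ and positive weights $\lambda_i$, a standard way to find a component is to apply gradient descent or the Tensor Power Method (TPM) to
\begin{equation}\label{eq:opt}
\min_{\|w\|=1}\ f(w)=-\frac14T(w,w,w,w)=-\frac14\sum_{i=1}^k\lambda_i(u_i^Tw)^4 .
\end{equation}
For orthogonal components, the local minimizers are exactly the vectors $\pm u_i$ \citep{AGHKT}.

Sanjabi, Baharlouei, Razaviyayn and Lee \citep{SBRL} extend this to components with $|u_i^Tu_j|\le\tau$. They show that if $k\tau\le0.05$ and $\lambda_{\max}/\lambda_{\min}\le5/4$, then every local minimizer is within $\bO(\sqrt k\tau^3)$ of some $\pm u_i$. For $\tau$ of order $1/\sqrt d$, this covers ranks up to order $\sqrt d$. Qu et al.\ \citep{Qu} exclude spurious minima for incoherent tight frames with $k/d$ up to about $3$. Ge and Ma \citep{GM} exclude them from a large sublevel set when the components are random and overcomplete. Kileel, Klock and Pereira \citep{KKP} prove guarantees of both kinds for a modified objective. These results do not say how bad the landscape can become once their hypotheses fail. The general count of tensor eigenvectors \citep{CS} bounds the number of isolated minimizers by $3^k$, whatever the value of $\tau$.

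Landscapes with many minima have mostly been studied for random models. Gaussian tensors have exponentially many local minima \citep{ABC,Subag}, but their rank is far above their dimension. For sums of functions of $k>d$ independent Gaussian linear forms, the Kac--Rice method gives variational formulas for the expected number of critical points and minima \citep{MBB,MBB2,MS}. The vectors in those models are linearly dependent and have $k\tau^2\to\infty$. \textit{In this paper we find the worst-case number of spurious local minima of \eqref{eq:opt}, up to a constant factor in the exponent, for all $k$ and $\tau$ with $k\tau$ above an absolute constant.}

We use the following notation. Let $U=[u_1,\dots,u_k]$ and let $G=U^TU$ be the Gram matrix. Powers and scalar functions of vectors act entrywise. The all-ones vector is $\one$, and $\Lambda_2(A)$ is the second largest eigenvalue of a symmetric matrix $A$. For $0<\epsilon\le1$, let $N_\epsilon(T)$ be the largest size of a set of local minimizers of \eqref{eq:opt} that are at distance at least $\epsilon$ from one another and from every $\pm u_i$. Let $N_\epsilon(k,\tau)$ be the maximum of $N_\epsilon(T)$ over all dimensions, all positive weights, and all sets of $k$ components with incoherence $\tau\le1$. Our main result is that there are absolute constants $\epsilon_0,C>0$ such that, for each fixed $\epsilon\le\epsilon_0$,
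\begin{equation}\label{eq:main}
\log N_\epsilon(k,\tau)=\Theta\big(\min\{k^2\tau^2,\,k\}\big)\qquad\text{whenever }k\tau\ge C .
\end{equation}
So the parameter $k\tau$ of \citep{SBRL} governs the whole passage from no spurious minima to exponentially many. The hypothesis $k\tau=\bO(1)$ cannot be relaxed, even for equal weights and bounded condition number. The ratio of the weights has no effect on the order of the exponent.

Section~\ref{sec:opt} collects the optimality conditions. Section~\ref{sec:upper} proves the upper bound in \eqref{eq:main} and shows why a resolution $\epsilon$ is needed. Section~\ref{sec:lower} proves the lower bound, with the main construction deferred to the appendices. Section~\ref{sec:polar} gives an explicit family with condition number close to $3$.

\section{Optimality Conditions and Stable Minimizers}\label{sec:opt}

We make only the following assumption.

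\begin{assumption}\label{ass}
The $u_i$ are unit vectors, $|u_i^Tu_j|\le\tau\le1$ for $i\ne j$, and every $\lambda_i$ is positive.
\end{assumption}

Let $w$ be a unit vector with $\mu=T(w,w,w,w)>0$. This includes every local minimizer, because $f\le0$ and $f$ vanishes only on a proper subspace. Define
\[
c=U^Tw,\qquad a_i=\frac{\lambda_ic_i^2}{\mu},\qquad y_i=a_ic_i,\qquad M=\sum_ia_iu_iu_i^T,\qquad P_w=I-ww^T .
\]
Note that $\sum_ia_ic_i^2=1$. On the sphere, $f$ has gradient $-\mu(Mw-w)$ and Hessian $\mu P_w(I-3M)P_w$. A local minimizer therefore satisfies:
\begin{itemize}
\item First-order condition: $Mw=w$, or equivalently $w=Uy$.
\item Second-order condition: $M\preceq\frac13I+\frac23ww^T$.
\end{itemize}
We call a local minimizer \textit{spurious} if $|c_i|\le\frac12$ for all $i$, that is, if it is at distance at least $1$ from every $\pm u_i$.

For $0<\gamma\le1$, we call $w$ \textit{$\gamma$-stable} if $Mw=w$ and $\Lambda_2(M)\le(1-\gamma)/3$. Such a point is a strict local minimizer whose Hessian has condition number at most $1/\gamma$. It is also a fixed point of the TPM map $w\mapsto T(I,w,w,w)/\|T(I,w,w,w)\|$. The derivative of that map is $3M$ restricted to $w^\perp$, which has norm at most $1-\gamma$.

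Stable minimizers are automatically separated.

\begin{lemma}\label{lem:sep}
Distinct $\gamma$-stable points $w,w'$ satisfy $\|w-w'\|\ge\sqrt\gamma$.
\end{lemma}
\begin{proof}
Let $\rho=w^Tw'$. We may assume $0\le\rho<1$. We have $T(w,w,w,w')=\mu\rho$ and $T(w,w,w',w')\le\mu\big(\rho^2+\frac{1-\gamma}3(1-\rho^2)\big)$, and likewise with the two points exchanged. For $v=w-w'$, it follows that
\[
0\le T(v,v,v,v)\le(\mu+\mu')(1-\rho)\big[2(1-\rho)-\gamma(1+\rho)\big].
\]
Hence $\|v\|^2=2(1-\rho)\ge\gamma$.
\end{proof}

Our examples are specified through their Gram matrices, using the next lemma.

\begin{lemma}\label{lem:cert}
Let $A\succeq0$ be a $k\times k$ matrix with constant diagonal $g>0$. Take components with Gram matrix $A/g$ and weights $\lambda_i=1$. Suppose $x\ne0$ satisfies
\begin{equation}\label{eq:cert}
Ax^3=x,\qquad \Lambda_2(XAX)\le\frac{1-\gamma}3,\qquad\text{where }X=\diag(x).
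\end{equation}
Then $w=Ux^3/\|Ux^3\|$ is $\gamma$-stable, and $U^Tw$ is a positive multiple of $x$. Distinct solutions $x$ give distinct points $w$.
\end{lemma}
\begin{proof}
We have $U^TUx^3=x/g$ and $\|Ux^3\|^2=\sum_ix_i^4/g$. Thus $c=x/(g\|Ux^3\|)$ and $a_i=gx_i^2$. So $M=gUX^2U^T$. This matrix fixes $w$ and has the same nonzero eigenvalues as $XAX$. Finally, $w$ determines $x$ up to a positive factor, and the equation $Ax^3=x$ determines that factor.
\end{proof}

\section{Geometric Analysis and the Upper Bound}\label{sec:upper}

In this section, $\beta=\sqrt k\,\tau$. To each local minimizer we attach the vector
\[
h=c-y=(G-I)y ,
\]
which records the interaction between different components. We show that $h$ nearly determines a spurious minimizer, and then count the possible values of $h$. Covering the set of interaction vectors is a familiar step in mean-field approximation \citep{CD}. The difficulty here is that the relation between $h$ and $w$ can be degenerate.

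The first lemma shows that when $\beta$ is small, a minimizer is either close to one component or nearly orthogonal to all of them.

\begin{lemma}\label{lem:dich}
Let $w$ be a local minimizer. Then $\|y\|\le1$. If $w$ is not spurious, it is within $\sqrt{6\beta}$ of some $\pm u_i$. If $w$ is spurious, then
\[
|c_i|\le2\beta\ \text{ and }\ a_i\le\min\Big\{\frac12,\frac13+3\beta^2\Big\}\ \text{ for all }i,\qquad \|G\|\ge\frac3{1+9\beta^2},\qquad k\tau\ge1 .
\]
\end{lemma}
\begin{proof}
The second-order condition gives $a_i\le u_i^TMu_i\le\frac13+\frac23c_i^2\le1$. Hence $\|y\|^2\le\sum_ia_ic_i^2=1$. Every row of $G-I$ has norm at most $\beta$, so
\[
\tfrac23(1-c_i^2)|c_i|\le(1-a_i)|c_i|=|h_i|\le\beta .
\]
If $|c_i|>\frac12$, then $1-c_i^2\le3\beta$, and the squared distance from $w$ to $\pm u_i$ is $2(1-|c_i|)\le6\beta$. If $|c_i|\le\frac12$, then $|c_i|\le2\beta$, and both bounds on $a_i$ follow. The last two claims follow from $1=\|M\|\le\|G\|\max_ia_i$ and $\|G\|\le1+k\tau$.
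\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\beta^2\le\delta\le0.1$. Let $w,w'$ be spurious local minimizers with $\|h-h'\|\le\delta$ and $\mu\le\mu'$, and put $t=\sqrt{\mu/\mu'}$. Then $t\ge0.16$. If in addition $t\ge1-\delta$, then $\|w-w'\|\le7\delta^{1/4}$.
\end{lemma}
\begin{proof}
Since $a_i'\le\frac12$, we have $|c_i'|\le2|h_i'|\le2|c_i|+2|h_i-h_i'|$. H\"older's inequality gives $\sum_i|y_i'||c_i|=\frac1{\mu'}\sum_i\lambda_i|c_i'|^3|c_i|\le\sqrt t$. Therefore $1=\sum_i|y_i'||c_i'|\le2\sqrt t+2\delta$, which proves the first claim.

For the second claim, put $v=w-tw'$, $\Delta=c-tc'$, $S_i=c_i^2+(tc_i')^2$ and $\ell_i=\lambda_i/\mu$. Indices with $S_i=0$ contribute nothing to the sums below and are omitted. Since $y_i=\ell_ic_i^3$ and $ty_i'=\ell_i(tc_i')^3$,
\[
y_i-ty_i'=q_i\Delta_i,\qquad\text{where}\quad q_i=\ell_iS_i\Big(\frac32-\frac{\Delta_i^2}{2S_i}\Big)\ge0 .
\]
By Lemma~\ref{lem:dich}, $\ell_iS_i=a_i+a_i'\le\frac23+6\delta$. Hence $1-q_i\ge\Delta_i^2/(3S_i)-9\delta$. From $v=U(y-ty')$ and $\Delta=U^Tv$ we get $\|v\|^2=\sum_iq_i\Delta_i^2$. Moreover,
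\[
\sum_iq_iS_i\le\frac32\sum_i\ell_iS_i^2\le3\sum_i\ell_i\big(c_i^4+(tc_i')^4\big)=3(1+t^2)\le6 .
\]
The Cauchy--Schwarz inequality and $\|v\|\le2$ now give
\begin{equation}\label{eq:mono}
(y-ty')^T(G-I)(y-ty')=\sum_iq_i(1-q_i)\Delta_i^2\ge\frac13\sum_i\frac{q_i\Delta_i^4}{S_i}-9\delta\|v\|^2\ge\frac{\|v\|^4}{18}-36\delta .
\end{equation}
Since $y'^Th'=1-\|y'\|^2\le1$, the left side of \eqref{eq:mono} equals
\[
(y-y')^T(h-h')+2(1-t)\,y'^T(h-h')+(1-t)^2\,y'^Th'\le2\delta+3\delta^2\le3\delta .
\]
Thus $\|v\|^4\le702\,\delta$, and $\|w-w'\|\le\|v\|+\delta\le7\delta^{1/4}$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, under Assumption~\ref{ass} and for every $0<\epsilon\le1$,
\[
N_\epsilon(T)\le\exp\big(C\epsilon^{-8}\min\{k^2\tau^2,k\}\big).
\]
\end{theorem}
\begin{proof}
All local minimizers are unit vectors in the span of the components, so $N_\epsilon(T)\le(3/\epsilon)^k$ by comparing volumes. Put $\delta=(\epsilon/10)^4$. If $\beta^2\ge\delta$, then $k\le k^2\tau^2/\delta$ and we are done.

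Suppose $\beta^2<\delta$. Then $\sqrt{6\beta}<\epsilon$, so every minimizer counted by $N_\epsilon(T)$ is spurious. By Lemma~\ref{lem:dich} we may assume $k\tau\ge1$. The vectors $h$ lie in the ellipsoid $\{(G-I)y:\|y\|\le1\}$, whose Gaussian width is at most $\|G-I\|_F\le k\tau$. Sudakov's inequality \citep[Section~7.4]{Ver} states that a set of Gaussian width $W$ can be split into at most $\exp(C'W^2/\delta^2)$ cells of diameter at most $\delta$, where $C'$ is absolute.

Consider the minimizers whose $h$ lies in one cell. By Lemma~\ref{lem:rigid}, their values of $\sqrt\mu$ differ by a factor of at most $6.25$. Divide them into at most $3/\delta$ classes, inside each of which $\log\sqrt\mu$ varies by at most $\delta$. By Lemma~\ref{lem:rigid} again, each class has diameter at most $0.7\epsilon$. Hence $N_\epsilon(T)\le(3/\delta)\exp(C'k^2\tau^2/\delta^2)$. The prefactor can be absorbed into the exponent because $k\tau\ge1$.
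\end{proof}

\begin{remark}\label{rem:circle}
Without a resolution, no bound in terms of $k\tau$ alone is possible. Let $k\ge2000$ and $\tau=200/k$. Take unit weights and
\[
u_j=\Big(\sqrt\tau\cos\tfrac{2\pi j}k,\ \sqrt\tau\sin\tfrac{2\pi j}k,\ \sqrt{1-\tau}\,e_j\Big)\in\R^2\times\R^k .
\]
Let $\phi(x)=x^4$ for $|x|\le2\sqrt\tau$, continued by its tangent lines. Let $w=(w^{(1)},w^{(2)})$ maximize $\sum_j\phi(c_j)$ on the sphere. Testing $w^{(2)}=0$ shows that the maximum is at least $\frac38k\tau^2=75\tau$. We have $\nu w=\sum_j\phi'(c_j)u_j$, where $\nu=\sum_j\phi'(c_j)c_j\ge75\tau$ by convexity. Since $|\phi'|\le32\tau^{3/2}$, all entries of $w^{(2)}$ are less than $\frac12\sqrt\tau$ in absolute value. So $|c_j|<\frac32\sqrt\tau$, and $w$ is a spurious local minimizer of \eqref{eq:opt}. Also $w^{(1)}\ne0$, since otherwise the value would be at most $k\tau^2/16$. The cyclic symmetry then gives $k$ distinct spurious local minimizers, although $k\tau=200$.
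\end{remark}

\section{A Matching Lower Bound in the Equally Weighted Scenario}\label{sec:lower}

We first treat $m$ components with incoherence $\bO(1/\sqrt m)$, and then pass to general $k$ and $\tau$ by replication.

\begin{proposition}\label{prop:base}
Let $0<\eta<b<\frac19$. There are $\gamma,\alpha,L>0$ such that, for every sufficiently large $m$, some symmetric $m\times m$ matrix $A$ has the following properties:
\begin{itemize}
\item its diagonal entries share a value $g\in[b-\eta,b+\eta]$, and its other entries are at most $L/\sqrt m$ in absolute value;
\item its eigenvalues lie in $[b-\eta,1+\eta]$;
\item at least $e^{\alpha m}$ vectors $x\in[\frac12,\frac32]^m$ satisfy \eqref{eq:cert}.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:base}, and we outline it here. Start from a matrix with eigenvalue $1$ on $\one$, eigenvalue $\frac13$ on a random subspace $V\subset\one^\perp$ of small proportional dimension, and eigenvalue $b$ elsewhere. Then $x=\one$ is a critical point whose Hessian vanishes on all of $V$. When the eigenvalue on $V$ is raised slightly, this point opens into an approximate sphere of critical points. The sphere is stable in its radial direction when $b<\frac19$, which is the source of the constant $9$. Along the sphere, the objective behaves like a random cubic form.

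We count its minima by a first-moment computation in the spirit of the Kac--Rice arguments of \citep{ABC,MBB}. The exponent is positive because $\frac12\log2-\frac13>0$, and this number is the complexity of minima of the spherical $3$-spin model \citep{ABC}. Two further steps are needed. We flatten the entries of the random projection, which removes a logarithm from the incoherence. We then use one small perturbation of the matrix to turn exponentially many approximate solutions into exact ones.

\begin{theorem}\label{thm:lower}
For every $B>9$ there are $\gamma,\alpha,C>0$ with the following property. Whenever $\tau\le1$, $k\tau\ge C$ and $d\ge k$, there is a tensor $T=\sum_{i=1}^ku_i^{\otimes4}$ on $\R^d$ that satisfies Assumption~\ref{ass}, whose Gram matrix has condition number at most $B$, and that has at least
\[
\exp\big(\alpha\min\{k^2\tau^2,k\}\big)
\]
spurious $\gamma$-stable local minimizers. Each of them satisfies $\max_i|u_i^Tw|\le\sqrt{18B/k}$.
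\end{theorem}
\begin{proof}
Choose $0<\eta<b$ with $b+\eta<\frac19$ and $(1+\eta)/(b-\eta)\le B$. Take the constants of Proposition~\ref{prop:base}, decreasing $\gamma$ so that $\gamma\le\frac14$. Set
\[
m=\min\Big\{k,\Big\lfloor\Big(\frac{(b-\eta)k\tau}{2L}\Big)^2\Big\rfloor\Big\},\qquad s=\Big\lfloor\frac km\Big\rfloor\ge\frac k{2m}.
\]
If $C$ is large, the proposition applies to this $m$ and gives a matrix $A$. Let $J_s$ be the $s\times s$ all-ones matrix, and define
\[
\tilde A=gI_k+\Big((A-gI_m)\otimes\frac{J_s}s\Big)\oplus0_{k-sm},\qquad\tilde x=(x\otimes\one_s)\oplus0 .
\]
The eigenvalues of $\tilde A$ are those of $A$ together with copies of $g$, so its condition number is at most $B$. Its diagonal is $g$, and its other entries are bounded by $L/(s\sqrt m)\le2L\sqrt m/k\le g\tau$.

If $x\in[\frac12,\frac32]^m$ satisfies \eqref{eq:cert} for $A$, then $\tilde A\tilde x^3=\tilde x$. The eigenvalues of $\tilde X\tilde A\tilde X$ are those of $XAX$, together with zeros and copies of the numbers $gx_i^2\le\frac14\le\frac{1-\gamma}3$. So Lemma~\ref{lem:cert} gives $e^{\Omega(m)}$ distinct $\gamma$-stable points. For each of them $\|c\|^2\le\|G\|\le B$, and the $sm\ge k/2$ nonzero entries of $c$ agree up to a factor of $3$. Hence $c_i^2\le18B/k$, which is less than $\frac14$ when $C$ is large.
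\end{proof}

By Lemma~\ref{lem:sep}, these minimizers are $\sqrt\gamma$-separated. Taking $B=10$ and $\epsilon_0=\sqrt\gamma$, Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. They also give the following two statements.

\begin{corollary}
Fix a sufficiently small $\gamma>0$. For $k\tau\ge C$, the largest possible number of spurious $\gamma$-stable minimizers, with no separation imposed, is $\exp(\Theta(\min\{k^2\tau^2,k\}))$.
\end{corollary}

\begin{corollary}
Fix $\epsilon\le\epsilon_0$. For components in $\R^d$ with $\tau=1/\sqrt d$ and $C\sqrt d\le k\le d$, the largest possible value of $N_\epsilon(T)$ is $\exp(\Theta(k^2/d))$. It is bounded exactly when $k=\bO(\sqrt d)$, and it is polynomially bounded in $d$ exactly when $k=\bO(\sqrt{d\log d})$.
\end{corollary}

\section{Extension to Condition Numbers Close to Three}\label{sec:polar}

The matrices of Proposition~\ref{prop:base} are not explicit, and the separation $\epsilon_0$ that they give is small. In this section we obtain fewer minima, but they are explicit and nearly orthogonal, and the components are better conditioned.

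We use the following facts about the hyperbolic quadric $x_1x_2+\dots+x_{2n-1}x_{2n}=0$ over $\mathbb F_q$, for $n\ge2$ \citep[Chapter~2]{BVM}. Put $\ell=\frac{q^n-1}{q-1}$ and $\ell'=\frac{q^{n-1}-1}{q-1}$. The quadric has $k=\ell(q^{n-1}+1)$ projective points. Join two distinct points if the line through them lies in the quadric. This graph is regular, and its adjacency matrix $A_0$ has eigenvalues $q^{n-1}-1$ and $-q^{n-2}-1$ on $\one^\perp$.

The maximal subspaces contained in the quadric are called generators. There are $\prod_{i=0}^{n-1}(q^i+1)$ of them, and every point lies in the same number of them. Each generator is a clique with $\ell$ points, and every point outside it has exactly $\ell'$ neighbors in it. Two distinct generators share at most $\ell'$ points.

\begin{theorem}\label{thm:polar}
For every $B>3$ and $\rho>0$ there are $\gamma,\alpha>0$ and infinitely many $k$ with the following property. Some tensor $T=\sum_{i=1}^ku_i^{\otimes4}$ on $\R^k$, with incoherence at most $4B/\sqrt k$ and Gram condition number at most $B$, has at least $k^{\alpha\log k}$ spurious $\gamma$-stable minimizers whose pairwise inner products lie in $[0,\rho]$.
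\end{theorem}
\begin{proof}
Fix $B_0\in(3,B)$ and a prime $q\ge1/\rho$ with $1-4B_0/q\ge B_0/B$. Let $n$ be large, and define
\[
\vartheta=\frac{\ell'}\ell<\frac1q,\qquad E=A_0-\vartheta(\one\one^T-I),\qquad t=\frac{B_0-1}{q^{n-1}-1+\vartheta},\qquad G=I+tE .
\]
For the indicator $\one_S$ of a generator, $E\one_S=(\ell-1)(1-\vartheta)\one_S=(q^{n-1}-1+\vartheta)\one_S$. Thus $G\one_S=B_0\one_S$, and summing over $S$ gives $G\one=B_0\one$. On $\one^\perp$ we have $E=A_0+\vartheta I$. So the eigenvalues of $G$ are $B_0$ and $1-t(q^{n-2}+1-\vartheta)\ge1-4B_0/q$. The diagonal of $G$ is $1$. Since $k\le4q^{2n-2}$, its other entries are bounded by $t\le4B/\sqrt k$.

The principal submatrix of $G$ on $S$ has constant off-diagonal entries. It has the simple eigenvalue $B_0$, and its other eigenvalues equal $1-t(1-\vartheta)<1$. Hence Lemma~\ref{lem:cert} applies with $A=G/B_0$, $x=\one_S$ and $\gamma=1-3/B_0$. The resulting points satisfy $|u_i^Tw_S|\le\sqrt{B_0/\ell}\le\frac12$, and $w_S^Tw_{S'}=|S\cap S'|/\ell\le\vartheta$ for $S\ne S'$. There are at least $q^{n(n-1)/2}\ge k^{\alpha\log k}$ of them.
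\end{proof}

\begin{remark}
By Lemma~\ref{lem:dich}, a spurious minimizer forces $\|G\|\ge3-o(1)$ as $k\tau^2\to0$. The same constant appears for tight frames in \citep{Qu}. We do not know whether Theorem~\ref{thm:lower} holds for $3<B\le9$. Our results count attracting points, and we make no claim about the size of their basins.
\end{remark}

\appendix

\section{Helper Lemmas on Random Projections}

A \textit{uniform projection} of rank $n$ is the orthogonal projection onto a uniformly random $n$-dimensional subspace. We use Ostrowski's theorem: for symmetric $S$ and invertible $R$, the $j$-th eigenvalue of $RSR^T$ is the $j$-th eigenvalue of $S$ times a factor between the extreme eigenvalues of $RR^T$. We also use the following bound \citep{DS}. For $n\le N$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.

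\begin{lemma}\label{lem:tilt}
Let $e_1,e_2\in\R^N$ be orthonormal, and let $P$ be a uniform projection of rank $n$, where $n/N\to\varrho$. For $0<x_2<\varrho<x_1<1$,
\[
\liminf_{N\to\infty}\frac1N\log\mathbb P\big(\|Pe_1\|^2\ge x_1,\ \|Pe_2\|^2\le x_2\big)\ge-\mathcal J(x_1)-\mathcal J(x_2),
\]
where $\mathcal J(x)=\frac\varrho2\log\frac\varrho x+\frac{1-\varrho}2\log\frac{1-\varrho}{1-x}$.
\end{lemma}
\begin{proof}
By invariance, we may fix $P$ and obtain $e_1,e_2$ by Gram--Schmidt from independent uniform unit vectors $g_1,g_2$. The variables $\|Pg_j\|^2$ are independent with law $\mathrm{Beta}(\frac n2,\frac{N-n}2)$. Their density is $e^{-N\mathcal J(x)+o(N)}$, locally uniformly on $(0,1)$. Given these two variables, $(g_1^Tg_2)^2$ has mean at most $\frac1n+\frac1{N-n}$. So $\|e_2-g_2\|\le N^{-1/4}$ with conditional probability tending to $1$. Restrict to $\|Pg_1\|^2\in[x_1,x_1+\varepsilon]$ and $\|Pg_2\|^2\in[x_2-2\varepsilon,x_2-\varepsilon]$, and let $\varepsilon\to0$.
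\end{proof}

\begin{lemma}\label{lem:compress}
For every $\omega>2$ there is $\chi>0$ with the following property. Fix $t\ge1$ and $\varrho>0$ with $t\sqrt\varrho\le\chi$. Let $X$ be a symmetric $N\times N$ matrix with $\tr X=0$, $\tr X^2=N$ and $\|X\|\le t$. Let $X_V$ be its compression to a uniformly random subspace $V$ of dimension $n$, where $n/N\to\varrho$. Then, with probability tending to $1$,
\[
\omega I-\varrho^{-1/2}X_V\succeq\frac{\omega-2}2I\qquad\text{and}\qquad\frac1n\log\det\big(\omega I-\varrho^{-1/2}X_V\big)\ge\frac12 .
\]
\end{lemma}
\begin{proof}
We may take $X=\diag(x_i)$, and let $V$ be the column span of an $N\times n$ standard Gaussian matrix $Z$ with rows $g_i^T$. In an orthonormal basis, $X_V=(Z^TZ)^{-1/2}Z^TXZ(Z^TZ)^{-1/2}$. With probability tending to $1$, the eigenvalues of $Z^TZ/N$ are $1+\bO(\chi)$. So, up to factors $1+\bO(\chi)$, the eigenvalues of $\varrho^{-1/2}X_V$ are those of
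\[
W=\frac{Z^TXZ}{\sqrt{Nn}}=\frac1{\sqrt{Nn}}\sum_ix_i(g_ig_i^T-I).
\]

We bound $\|W\|$ by comparing moments, as in \citep{BvH,CHZ}. By Wick's formula, $\E\tr(\sqrt{Nn}\,W)^j$ is a sum over the pairings of $2j$ Gaussian factors in which the two factors of the same term $g_ig_i^T$ are never paired. Each pairing contributes a power of $n$ times a product of power sums $p_l=\sum_ix_i^l$ with $l\ge2$. For $N'=\lceil N/t^2\rceil$, we have $|p_l|\le Nt^{l-2}\le N't^l$. The numbers $N't^l$ are the power sums of $N'$ copies of $t$. Hence, for an $N'\times n$ standard Gaussian matrix $Z'$,
\[
\E\tr\big(\sqrt{Nn}\,W\big)^j\le t^j\,\E\tr\big(Z'^TZ'-N'I\big)^j .
\]
For even $j$ of order $\log^2N$, the singular value bound shows that the right side is at most $n\,t^j\big(2\sqrt{N'n}+n+o(N)\big)^j$. By Markov's inequality, $\|W\|\le2+2\chi$ with probability tending to $1$.

Now pass to any subsequence along which the empirical law of the $x_i$ converges. By the Marchenko--Pastur theorem for real weights \citep{SB}, the spectral law of $W$ converges in probability to the law with free cumulants $\varrho^{l/2-1}\lim p_l/N$. These equal $0$ for $l=1$ and $1$ for $l=2$, and they are at most $\chi^{l-2}$ in absolute value for $l\ge3$. As $\chi\to0$, all such laws converge uniformly to the semicircle law $\mu_{sc}$ on $[-2,2]$. Since $\int\log(\omega-x)\,d\mu_{sc}>\int\log(2-x)\,d\mu_{sc}=\frac12$, both claims hold for small $\chi$.
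\end{proof}

The largest off-diagonal entry of a uniform projection of proportional rank in $\R^m$ has order $\sqrt{(\log m)/m}$. The next lemma removes the logarithm at a small cost in operator norm.

\begin{lemma}\label{lem:flat}
For $0<\varrho\le0.1$ and $\varepsilon,C_1>0$ there is $L$ with the following property. Let $Q$ be an orthogonal projection of rank $m-3$ in $\R^m$, such that the entries of $I-Q$ are bounded by $C_1/m$. Let $P$ be a uniform projection of rank $(\varrho+o(1))m$ inside the range of $Q$. For large $m$, with probability at least $0.9$, there is a symmetric $F$ with entries bounded by $L/\sqrt m$ and $\|P-\varrho I-F\|\le\varepsilon$.
\end{lemma}
\begin{proof}
Let $W$ be an $m\times m$ GOE matrix with off-diagonal variance $1/m$. On the range of $Q$, the matrix $QWQ$ is again GOE. So we can realize $P$ as the projection onto its top eigenvectors. The eigenvalues are independent of the eigenvectors, which are uniformly distributed. Hence
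\[
\E[QWQ\mid P]=\alpha_1P+\alpha_2(Q-P)=\alpha(P-\varrho_mQ),\qquad\varrho_m=\frac{\operatorname{rank}P}{m-3},
\]
where $\alpha_1,\alpha_2$ are deterministic and $\alpha=\alpha_1/(1-\varrho_m)$. The second equality uses $\E\tr QWQ=0$. The number $\alpha_1$ is the expected average of the top eigenvalues. Since $\mu_{sc}([1,2])>0.1$, we have $\alpha\ge\alpha_1\ge1$ for large $m$.

Write $W=W_1+W_2$, where $W_1$ keeps the entries of absolute value at most $L_0/\sqrt m$. By Lata{\l}a's theorem \citep{Lat}, an $m\times m$ matrix with independent centered entries whose fourth moments are at most $u^4/m^2$ has expected norm $\bO(u)$. Applying this to the two triangular parts of $W_2$, we can choose $L_0$ so that $\E\|W_2\|\le\varepsilon/20$ for all $m$. Define
\[
F=\alpha^{-1}\E[QW_1Q\mid P]-\varrho_m(I-Q).
\]
The rows of $Q$ have $\ell_1$ norm at most $1+C_1$, so the entries of $F$ are bounded by $(1+C_1)^2L_0/\sqrt m+C_1/m$. Finally, $P-\varrho_mI-F=\alpha^{-1}\E[QW_2Q\mid P]$ has expected norm at most $\varepsilon/20$. Markov's inequality and $\varrho_m\to\varrho$ finish the proof.
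\end{proof}

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

With $b$ and $\eta$ fixed, we choose a small $r>0$, then a small $\sigma>0$ depending on $r$, and finally let $m\to\infty$. Constants in $\bO(\cdot)$ depend only on $b$, and constants in $\bO_r(\cdot)$ may also depend on $r$. A term $o_r(1)$ tends to $0$ with $r$. A term $o_m(1)$ tends to $0$ as $m\to\infty$ with the other parameters fixed, uniformly over the vectors $z$ under consideration. We set
\[
\varrho=r^3,\qquad n=\lfloor\varrho m\rfloor,\qquad\omega=2.005,\qquad s=2\omega\sqrt\varrho,\qquad p=\frac1{1-3b}.
\]

\subsection{The candidate solutions}

The function $x-bx^3$ has positive derivative on $[\frac12,\frac32]$. So for small $|h|$ there is a unique $x(h)$ in this interval, analytic in $h$, with
\begin{equation}\label{eq:xh}
x(h)=1-b+h+bY(h),\qquad Y(h)=x(h)^3 .
\end{equation}
Inverting the power series gives $x(h)=1+ph+3bp^3h^2+(bp^4+18b^2p^5)h^3+\bO(h^4)$. Thus $Y(h)=1+Y_1h+Y_2h^2+Y_3h^3+\bO(h^4)$, where
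\[
Y_1=3p,\qquad Y_2=3p^3,\qquad Y_3=(1+15b)p^5 .
\]
Differentiating \eqref{eq:xh} gives $Y'=3x^2/(1-3bx^2)$.

The coordinates of our solutions will follow a slightly skewed Gaussian law. Let $Z$ be a standard Gaussian conditioned on $|Z|<\log(1/r)$. The conditioning changes each fixed moment, and the differential entropy $\Ent$, by less than any power of $r$. Let $\zeta$ be the variable $Z+\frac s6(Z^2-1)$, shifted and scaled to have mean $0$ and variance $1$. For small $r$ it is an increasing function of $Z$. Its density is bounded above and below on an open interval $\mathcal I\subset[-2\log\frac1r,2\log\frac1r]$ and vanishes elsewhere. Each fixed moment of $\zeta$ is bounded uniformly in $r$, and
\[
\E\zeta^3=s+\bO(r^3),\qquad\E\zeta^4=3+\bO(r^3).
\]
By a change of variables,
\begin{align}
\Ent(\zeta)&=\Ent(Z)+\E\log\Big(1+\frac{sZ}3\Big)-\frac12\log\Var\Big(Z+\frac s6(Z^2-1)\Big)\nonumber\\
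&=\frac12\log(2\pi e)-\frac{s^2}{18}-\frac{s^2}{36}+o_r(1)\varrho=\frac12\log(2\pi e)-\Big(\frac{\omega^2}3+o_r(1)\Big)\varrho .\label{eq:ent}
\end{align}

We split $Y(r\zeta)$ into its constant, linear and remaining parts. Define
\[
\bar y=\E Y(r\zeta),\qquad\theta_0=\frac{1-b}{\bar y},\qquad\frac1\theta=\frac{\E[\zeta Y(r\zeta)]}r,\qquad\xi(u)=\frac\theta r\big(Y(ru)-\bar y\big)-u .
\]
Then $\E\xi(\zeta)=\E[\zeta\xi(\zeta)]=0$. Taylor expansion gives
\begin{equation}\label{eq:theta}
\bar y=1+Y_2r^2+\bO(r^3),\qquad\frac1\theta=Y_1+Y_2rs+3Y_3r^2+\bO(r^3).
\end{equation}
Put $\sigma_2=2\theta Y_2r$, which has order $r$. For $u\in\mathcal I$,
\begin{align*}
\xi(u)&=\tfrac12\sigma_2(u^2-1)+\bO\big(r^2(1+|u|^3)\big),\\
\xi'(u)&=\theta Y'(ru)-1=\sigma_2\big(u-\tfrac s2\big)+3\theta Y_3r^2(u^2-1)+\bO\big(r^3(1+|u|^3)\big).
\end{align*}
Let $\sigma_1=(\E\xi(\zeta)^2)^{1/2}$. Since $\sigma_2\sqrt\varrho$ has order $r^{5/2}$, we obtain
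\begin{equation}\label{eq:xi}
\begin{gathered}
\sigma_2/\sigma_1=\sqrt2+o_r(1),\qquad\E\xi'(\zeta)=-(\omega+o_r(1))\,\sigma_2\sqrt\varrho,\\
\Var\xi'(\zeta)=(1+o_r(1))\,\sigma_2^2,\qquad\sup_{\mathcal I}|\xi'|\le3\sigma_2\log(1/r).
\end{gathered}
\end{equation}

Let $\mathcal Z$ be the set of $z\in\mathcal I^m$ whose empirical law is within $1$-Wasserstein distance $\delta_m$ of the law of $\zeta$. Here $\delta_m\to0$ so slowly that a vector of $m$ independent copies of $\zeta$ lies in $\mathcal Z$ with probability tending to $1$. The log-density of $\zeta$ is Lipschitz on $\mathcal I$, so the density of that vector equals $e^{-m(\Ent(\zeta)+o_m(1))}$ on $\mathcal Z$. Therefore
\begin{equation}\label{eq:volZ}
\tfrac1m\log\vol(\mathcal Z)=\Ent(\zeta)+o_m(1).
\end{equation}

To each $z\in\mathcal I^m$ we attach
\[
x=x(rz),\qquad y=x^3=\bar y\one+\frac r\theta\big(z+\xi(z)\big),\qquad D=\diag\big(Y'(rz)\big).
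\]
For small $r$ we have $x\in[\frac12,\frac32]^m$, and the map $z\mapsto x$ is injective. For $z\in\mathcal Z$, let $e_0,e_1,e_2$ be the Gram--Schmidt orthonormalization of $\one,z,\xi(z)$. These three unit vectors have entries $\bO_r(m^{-1/2})$, and
\[
\|z/\sqrt m-e_1\|=o_m(1),\qquad\|\xi(z)/\sqrt m-\sigma_1e_2\|=o_m(1).
\]
Let $Q$ be the projection onto $H=\{e_0,e_1,e_2\}^\perp$.

\subsection{Approximate solutions and their Hessians}

Let $P$ be a uniform projection of rank $n$ inside $\one^\perp$, and define
\[
A_P=bI+\theta_0e_0e_0^T+\theta P .
\]
This matrix does not depend on $z$. Write $\langle y\rangle$ for the average entry of $y$, so that $\langle y\rangle=\bar y+o_m(1)$ on $\mathcal Z$. By \eqref{eq:xh},
\[
x-A_Py=r\big[(I-P)z-P\xi(z)\big]+\theta_0\big(\bar y-\langle y\rangle\big)\one .
\]
For $z\in\mathcal Z$, consider the event
\[
\mathcal A_z=\big\{\|(I-P)e_1\|^2\le\sigma^2(1-\varrho),\ \ \sigma_1^2\|Pe_2\|^2\le\sigma^2\varrho\big\}.
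\]
The two terms in square brackets are orthogonal. So on $\mathcal A_z$,
\begin{equation}\label{eq:res}
\|x-A_Py\|\le r\sqrt m\,\big(\sigma+o_m(1)\big).
\end{equation}
Apply Lemma~\ref{lem:tilt} with $x_1=1-\sigma^2(1-\varrho)$ and $x_2=\sigma^2\varrho/\sigma_1^2$. Since $-\frac{1-\varrho}2\log(1-\varrho)=\frac\varrho2+\bO(\varrho^2)$, for large $m$ we get
\begin{equation}\label{eq:prob}
\tfrac1m\log\mathbb P(\mathcal A_z)\ge\log\sigma+\varrho\Big(\frac12-\log(\sigma_1\sqrt\varrho)-o_r(1)\Big)-\bO_r(\sigma).
\end{equation}

\begin{lemma}\label{lem:good}
For small $r$ and $\sigma$, there are $\gamma_0=\gamma_0(r)>0$ and $L_1=L_1(r,\sigma)$ with the following property. For large $m$ and every $z\in\mathcal Z$, conditionally on $\mathcal A_z$, the two statements below hold together with probability at least $\frac12$.
\begin{itemize}
\item[(a)] Some symmetric $F$ with zero diagonal and entries bounded by $L_1/\sqrt m$ satisfies $\|P-\varrho I-F\|\le\sigma^2$.
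\item[(b)] There is a symmetric $K$ with $\|A_P-bI-K\|=\bO_r(\sigma)$, such that $S_0=I-D^{1/2}KD^{1/2}$ has exactly one negative eigenvalue, has no eigenvalue in $[-\gamma_0,\gamma_0]$, and satisfies
\[
\tfrac1m\log|\det S_0|\ge\varrho\Big(\frac12+\log(\sigma_2\sqrt\varrho)-o_r(1)\Big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
It suffices to consider an arbitrary sequence of vectors $z\in\mathcal Z$, one for each $m$. The conditional law of $P$ is invariant under all orthogonal maps that fix $e_0,e_1,e_2$. So a subspace of $H$ that has a fixed dimension, and is defined equivariantly from $P$, is uniformly distributed in $H$.

\textit{Statement (a).} Let $P''$ be the projection onto $\operatorname{range}(P)\cap H$. Almost surely it has rank $n-2$, and it is uniform in $H$. Apply Lemma~\ref{lem:flat} to it with $\varepsilon=\sigma^2/2$.

The difference $P-P''$ is the projection onto $\operatorname{span}(Pe_1,Pe_2)$. This space is contained in the orthogonal sum of $\operatorname{span}(e_1,e_2)$ and $\operatorname{span}(QPe_1,QPe_2)$. The second summand is a uniform plane in $H$. With probability tending to $1$, all diagonal entries of the projection onto that plane are at most $m^{-1/2}$. Then all diagonal entries of the positive semidefinite matrix $P-P''$, and hence all its entries, are bounded by $2m^{-1/2}$.

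Add $P-P''$ to the matrix from Lemma~\ref{lem:flat} and erase the diagonal. Erasing it costs $o_m(1)$ in operator norm. So (a) holds with probability at least $0.9-o_m(1)$.

\textit{Statement (b).} On $\mathcal A_z$ we have $\|P-e_1e_1^T-QPQ\|=\bO_r(\sigma)$. By Weyl's inequality, $QPQ$ has $n-1$ eigenvalues within $\bO_r(\sigma)$ of $1$, and the others are within $\bO_r(\sigma)$ of $0$. Let $P'$ be the spectral projection for the first group, and let $V'$ be its range. Then $V'$ is uniform in $H$. Take
\[
K=\theta_0e_0e_0^T+\theta e_1e_1^T+\theta P',
\]
so that $\|A_P-bI-K\|=\bO_r(\sigma)$.

On $\mathcal V=\operatorname{span}(e_0,e_1)\oplus V'$, which is the range of $K$, define $\Gamma=\theta(K^{-1}-D_{\mathcal V})$, where the subscript denotes compression. Apart from copies of $1$, the eigenvalues of $S_0$ are those of $\theta^{-1}K^{1/2}\Gamma K^{1/2}$. This is $\Gamma$ with one row and one column multiplied by $\sqrt{\theta_0/\theta}$. So it suffices to prove the three spectral claims for $\Gamma$. With $\Xi=\diag(\xi'(z))=\theta D-I$, we have
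\[
\Gamma=(\theta/\theta_0-1)\,e_0e_0^T-\Xi_{\mathcal V}.
\]
We examine its three blocks.

The block on $V'$ is $\Gamma'=-\Xi_{V'}$. The eigenvalues of $\Xi_H$ have mean $\E\xi'(\zeta)+o_m(1)$ and variance $\Var\xi'(\zeta)+o_m(1)$. By \eqref{eq:xi}, its centered and normalized version has norm at most $4\log(1/r)$. Since $\sqrt\varrho\log(1/r)=o_r(1)$, Lemma~\ref{lem:compress} applies with $2.004$ in place of $\omega$. Using \eqref{eq:xi} again, with probability tending to $1$,
\begin{equation}\label{eq:bulk}
\Gamma'\succeq0.001\,\sigma_2\sqrt\varrho\,I,\qquad\frac1{n-1}\log\det\Gamma'\ge\frac12+\log(\sigma_2\sqrt\varrho)-o_r(1).
\end{equation}

The off-diagonal block has columns $-P'\Xi e_0$ and $-P'\Xi e_1$. Here $\|\Xi e_0\|^2\to\E\xi'(\zeta)^2$ and $\|\Xi e_1\|^2\to\E[\zeta^2\xi'(\zeta)^2]$, and both limits are $\bO(r^2)$. For a fixed vector $u$, we have $\|P'u\|^2\le2\varrho\|u\|^2$ with probability tending to $1$. So this block has norm $\bO(r\sqrt\varrho)$. By \eqref{eq:bulk}, it contributes $\bO(r\sqrt\varrho)=\bO(r^{5/2})$ to the Schur complement of $\Gamma'$.

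The block on $\operatorname{span}(e_0,e_1)$, divided by $\theta$, converges as $m\to\infty$ to
\[
\begin{pmatrix}\frac1{\theta_0}-\E Y'(r\zeta)&-\E[\zeta Y'(r\zeta)]\\[2pt]-\E[\zeta Y'(r\zeta)]&\frac1\theta-\E[\zeta^2Y'(r\zeta)]\end{pmatrix}
=\begin{pmatrix}-\frac{2p}{1-b}+\bO(r^2)&-2Y_2r+\bO(r^2)\\[2pt]-2Y_2r+\bO(r^2)&-6Y_3r^2+\bO(r^{5/2})\end{pmatrix},
\]
by \eqref{eq:theta}. Hence, for large $m$, the $2\times2$ Schur complement has determinant
\[
\theta^2r^2\Big(\frac{12pY_3}{1-b}-4Y_2^2\Big)+\bO(r^{5/2})=-\frac{24\,\theta^2p^6}{1-b}\,(1-9b)\,r^2+\bO(r^{5/2}).
\]
Because $b<\frac19$, this is negative for small $r$, and it is bounded away from $0$ uniformly in $m$. So the Schur complement has one eigenvalue of each sign. Together with \eqref{eq:bulk} and block inversion, this shows that $\Gamma$ has exactly one negative eigenvalue, that $\|\Gamma^{-1}\|=\bO_r(1)$, and that $\log|\det\Gamma|=\log\det\Gamma'+\bO_r(1)$. Thus (b) holds with probability tending to $1$.
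\end{proof}

By Fubini's theorem, there is one projection $P$ for which the set $\Omega$ of those $z\in\mathcal Z$ satisfying $\mathcal A_z$, (a) and (b) has volume at least $\frac12\int_{\mathcal Z}\mathbb P(\mathcal A_z)\,dz$. Fix this $P$. By \eqref{eq:ent}, \eqref{eq:volZ} and \eqref{eq:prob}, for large $m$,
\begin{equation}\label{eq:volO}
\tfrac1m\log\vol(\Omega)\ge\frac12\log(2\pi e\sigma^2)+\varrho\Big(\frac12-\frac{\omega^2}3-\log(\sigma_1\sqrt\varrho)-o_r(1)\Big)-\bO_r(\sigma).
\end{equation}
Statement (a) does not involve $z$, so we can fix one matrix $F$ as well. Put
\[
A_1=bI+\theta_0e_0e_0^T+\theta(\varrho I+F).
\]
This matrix has constant diagonal $g=b+\theta\varrho+\theta_0/m$, and $\|A_1-A_P\|\le\sigma^2$.

\subsection{From approximate to exact solutions}

For $v\in\R^m$, let $\Phi(v)$ be the symmetric matrix with zero diagonal and off-diagonal entries $(v_i+v_j)/m$. Then $\|\Phi(v)\|\le2\|v\|/\sqrt m$, and
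\[
\Phi(v)y=R_yv,\qquad\text{where}\quad R_y=\langle y\rangle I+\frac{\one y^T}m-\frac2m\diag(y).
\]
The sum of the first two terms has determinant $2\langle y\rangle^m$ and inverse $\langle y\rangle^{-1}\big(I-\frac{\one y^T}{2m\langle y\rangle}\big)$. The third term has norm $\bO(1/m)$. Therefore $\|R_y^{-1}\|=\bO(1)$ on $\mathcal I^m$, and $\frac1m\log|\det R_y|=\log\bar y+o_m(1)$ on $\mathcal Z$.

Define smooth maps on $\mathcal I^m$ by
\[
v(z)=R_y^{-1}(x-A_1y),\qquad A(z)=A_1+\Phi(v(z)).
\]
By construction, $A(z)x^3=x$ holds exactly. We will show that $v$ takes some value exponentially many times on $\Omega$.

\textit{The image of $\Omega$ is small.} Let $z\in\Omega$. By \eqref{eq:res}, $\|x-A_1y\|\le r\sigma\sqrt m\,(1+\bO_r(\sigma))$ for large $m$. In particular $\|v\|=\bO(\sigma\sqrt m)$. If $\Pi$ is the projection onto $\one^\perp$, then $\|\Pi R_yv-\langle y\rangle\Pi v\|=\bO(\|v\|/m)$. Hence
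\[
\|\Pi v\|\le\frac{r\sigma}{\bar y}\sqrt m\,\big(1+\bO_r(\sigma)\big).
\]
So $v(\Omega)$ lies in a cylinder $\mathcal C$ of height $\bO(\sqrt m)$ over an $(m-1)$-dimensional ball of this radius. By Stirling's formula,
\begin{equation}\label{eq:volC}
\tfrac1m\log\vol(\mathcal C)\le\frac12\log(2\pi e\sigma^2)+\log\frac r{\bar y}+\bO_r(\sigma).
\end{equation}

\textit{The Jacobian is large.} Differentiate $x=A(z)y$, using $dx=r\,dz+b\,dy$ and $dy=rD\,dz$. This gives
\[
\frac{\partial v}{\partial z}=rR_y^{-1}\big(I-(A(z)-bI)D\big).
\]
The last factor is similar to $S=I-D^{1/2}(A(z)-bI)D^{1/2}$. On $\Omega$ we have $\|S-S_0\|=\bO_r(\sigma)$. By (b) and Weyl's inequality, for small $\sigma$ the matrix $S$ has exactly one negative eigenvalue, and its other eigenvalues are at least $\gamma_0/2$. For the same reason, $\frac1m\log|\det S|=\frac1m\log|\det S_0|+\bO_r(\sigma)$. Thus on $\Omega$,
\begin{equation}\label{eq:jac}
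\frac1m\log\Big|\det\frac{\partial v}{\partial z}\Big|\ge\log\frac r{\bar y}+\varrho\Big(\frac12+\log(\sigma_2\sqrt\varrho)-o_r(1)\Big)-\bO_r(\sigma).
\end{equation}

\textit{Counting.} The area formula states that
\[
\int_\Omega\Big|\det\frac{\partial v}{\partial z}\Big|\,dz=\int_{\mathcal C}\#\{z\in\Omega:v(z)=v_*\}\,dv_* .
\]
Add \eqref{eq:volO} and \eqref{eq:jac}, and subtract \eqref{eq:volC}. It follows that some $v_*$ has at least $e^{\alpha m}$ preimages in $\Omega$, where by \eqref{eq:xi}
\[
\alpha=\varrho\Big(1+\log\frac{\sigma_2}{\sigma_1}-\frac{\omega^2}3-o_r(1)\Big)-\bO_r(\sigma)=\varrho\Big(1+\frac{\log2}2-\frac{\omega^2}3-o_r(1)\Big)-\bO_r(\sigma).
\]
We have $1+\frac12\log2>1.3465$ and $\omega^2/3<1.3401$. Choosing first $r$ and then $\sigma$ small gives $\alpha\ge\varrho/200$.

\textit{The matrix $A$.} Let $A=A_1+\Phi(v_*)$. The preimages of $v_*$ give $e^{\alpha m}$ distinct vectors $x\in[\frac12,\frac32]^m$ with $Ax^3=x$. For each of them, the formula $D=3X^2(I-3bX^2)^{-1}$ gives
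\[
I-3XAX=(I-3bX^2)^{1/2}\,S\,(I-3bX^2)^{1/2},\qquad\text{with}\quad I-3bX^2\succeq\tfrac14I .
\]
By Ostrowski's theorem, the second smallest eigenvalue of $I-3XAX$ is at least $\gamma_0/8$. So \eqref{eq:cert} holds with $\gamma=\min\{\gamma_0/8,1\}$.

The diagonal of $A$ is $g=b+\theta\varrho+\theta_0/m$. Its other entries are bounded by $\theta_0/m+\theta L_1/\sqrt m+2\|v_*\|/m\le L/\sqrt m$, for a constant $L$ independent of $m$. Finally, $\|A-A_P\|=\bO(\sigma)$, and the eigenvalues of $A_P$ are
\[
b,\qquad b+\theta=\tfrac13+o_r(1),\qquad b+\theta_0=1+o_r(1).
\]
For small $r$ and $\sigma$ and large $m$, we therefore have $|g-b|\le\eta$, and the spectrum of $A$ lies in $[b-\eta,1+\eta]$. \qed

\end{document}
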